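# Convergence Rates of τ-Step Pricing in Repeated Posted-Price Auctions with a More Patient Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinitely repeated posted-price auctions in which a seller with discount rate $\gamma_S$ faces a strategic buyer with a fixed valuation and discount rate $\gamma_B$, where $0<\gamma_B<\gamma_S<1$. Vanunts and Drutsa approximate the optimal pricing by $\tau$-step algorithms and bound the lost revenue by $O(\gamma_S^\tau)$. We determine how far this bound can be improved. For every such pair of rates, the worst-case loss is of order $\gamma_S^\tau$, even for Myerson-regular distributions within $[1,2]$. For each fixed continuous distribution with finite mean, it is $o(\gamma_S^\tau)$. Among distributions whose density is bounded away from zero on a compact interval of positive valuations, some distribution loses $\Omega(\varepsilon_\tau\gamma_S^\tau)$ if and only if $\sum_\tau\sqrt{\varepsilon_\tau}<\infty$. In this class, a monotone hazard rate always improves the base $\gamma_S$, while regularity does not.

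## 1 Introduction

A seller who repeatedly trades with the same buyer can gain from learning his valuation when she is more patient than he is. Vanunts and Drutsa [10] reduced her problem with horizon $T$ to the maximization of a functional of $2^T-1$ variables. For long and infinite games they proposed *$\tau$-step algorithms*, which freeze the price from the $\tau$-th round on. Their Proposition 3 bounds the revenue $\mathrm{Gap}_\tau$ lost by the best such algorithm:

$$\mathrm{Gap}_\tau\le \frac{\gamma_S^{\tau}}{1-\gamma_S}\,\mathbb E[V].\tag{1}$$

Each extra step doubles the dimension, so the true rate matters. The bound (1) writes off all welfare after round $\tau$, and it ignores both the buyer's discount and the shape of the distribution. One may expect a much better bound, since a discounting seller should run her valuable price experiments early.

In our work, first, we show that *the order of (1) is optimal for every pair $\gamma_B<\gamma_S$* (Th. 1). We construct regular distributions for which the optimal algorithm makes a long series of tiny price increases before it reaches a valuable experiment. The lower bound holds even if prices may keep changing after round $\tau$, provided that they stop reacting to the buyer.

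Second, we fix the distribution and let $\tau$ grow. Suppose that the density is bounded away from zero on a compact interval of positive valuations. We prove that, under an optimal algorithm, *almost every buyer rejects at most once after some fixed round* (Th. 2). This gives an upper bound that matches our construction (Th. 3 and Cor. 1). For instance, a loss of at least $\gamma_S^\tau/(\tau^2\log^3\tau)$ for all large $\tau$ is possible, while a loss of at least $\gamma_S^\tau/(\tau^2\log^2\tau)$ is not. If the hazard rate is also monotone, the loss is exponentially smaller than $\gamma_S^\tau$.

Finally, for every continuous distribution with finite mean, we show that the ratios $\mathrm{Gap}_\tau/\gamma_S^\tau$ are summable (Th. 4). Hence no single distribution attains the order of (1).

## 2 Problem statement and preliminaries

**Setup.** We use the infinite game of [10] and number the rounds $t=0,1,\dots$. We write $\gamma=\gamma_S$ and $\beta=\gamma_B$, and assume $0<\beta<\gamma<1$ throughout. The seller commits to a deterministic algorithm that maps past answers to a price $p_t\ge0$. The buyer's valuation, or *type*, is drawn once from a continuous distribution $D$ with CDF $F$ and finite mean.

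Type $v$ chooses a strategy $\mathbf a\in\{0,1\}^{\mathbb N}$ that maximizes $\sum_t\beta^ta_t(v-p_t)$, and the seller earns $\sum_t\gamma^ta_tp_t$. Best responses are taken to be measurable in $v$, and ties are broken in the seller's favor. The revenue suprema below do not depend on this convention (App. A.1).

**Notations and auxiliary definitions.** An algorithm is *$\tau$-adaptive* if its price depends only on the round and on the answers given in the first $\tau-1$ rounds. It is *$\tau$-step* if, in addition, $p_t=p_{\tau-1}$ for all $t\ge\tau$. Let $\mathrm{OPT}$ and $\mathrm{OPT}_\tau$ be the suprema of expected revenue over all algorithms and over $\tau$-step algorithms. Set $\mathrm{Gap}_\tau=\mathrm{OPT}-\mathrm{OPT}_\tau$.

Let $\mathcal D$ be the class of distributions whose support is an interval $[\underline v,\bar v]\subset(0,\infty)$ on which the density $f$ is at least some $f_{\min}>0$. A distribution is *regular* if $v-(1-F(v))/f(v)$ is nondecreasing [9]. It has a *monotone hazard rate* (MHR) if $f/(1-F)$ is nondecreasing.

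**Research questions.** (1) Can the order $\gamma^\tau$ be improved uniformly over distributions? (2) How slow can convergence be for one distribution? (3) Do the standard assumptions of auction theory accelerate it?

**Related work.** The closest work is [10], which gives (1) and numerical evidence on the rate. We know of no earlier lower bound on $\mathrm{Gap}_\tau$ as $\tau$ grows, and of no improvement of (1). Bikhchandani and McCardle [3] analyze a more patient seller over two periods. The sale of a single good under unequal discounting is studied in [8, 4].

Another series of works minimizes the worst-case regret of a seller who does not discount [7, 2, 5, 11]. Its benchmark is full information, so its lower bounds do not apply to $\mathrm{Gap}_\tau$. With myopic buyers, it is classical that a discounting seller may never finish learning [1]. Uniform and fixed-distribution rates are contrasted for pricing from samples in [6].

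## 3 Revenue as an integral over pairs of valuations

Put $\rho=\gamma/\beta$, $\Gamma=1/(1-\gamma)$ and $h_t=\beta^t/(1-\beta)$. Let $c_0=1$ and $c_t=\rho^t-\rho^{t-1}$ for $t\ge1$. For a strategy $\mathbf a$, define

$$q_t(\mathbf a)=\sum_{u\ge t}a_u\beta^u,\qquad s(\mathbf a)=\sum_ta_t\gamma^t,\qquad K(\mathbf a,x)=\sum_tc_t\min\{q_t(\mathbf a),x^+\}.$$

We call $q=q_0$ the *quantity*. Let $\mathbf 1$ and $\mathbf 0$ be the strategies that always accept and always reject. Put $\varphi=K(\mathbf 1,\cdot)$ and $A=\varphi(1)$. Since $\sum_{t\le u}c_t=\rho^u$, termwise comparison gives the following facts.

- **(K1)** $K$ is continuous (in the product topology on strategies), nondecreasing in $x$ and in each $a_t$, and concave on $x\ge0$. For $x\ge0$, it equals $s(\mathbf a)-\sum_tc_t(q_t(\mathbf a)-x)^+$.
- **(K2)** For $x\le x'$, we have $K(\mathbf a,x')-K(\mathbf a,x)\le\varphi(x')-\varphi(x)\le\varphi(x'-x)$. Also, $|K(\mathbf a,x)-K(\mathbf b,x)|\le\sum_t\gamma^t|a_t-b_t|$.
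- **(K3)** $\varphi$ has slope $\rho^t$ on $(h_{t+1},h_t)$. Hence $\varphi(\beta x)=\gamma\varphi(x)$ on $[0,h_0]$, $\varphi(h_t)=\Gamma\gamma^t$, $\varphi(\beta^t)=A\gamma^t$, and $A>1$. On $[\beta^m,\infty)$, we have $\varphi(x)\le A\rho^mx$, and every $K(\mathbf a,\cdot)$ is $A\rho^m$-Lipschitz.
- **(K4)** Let $\mathbf a$ accept from round $t$ on. Then $K(\mathbf a,x)=\varphi(x)$ for $x\le h_t$. If $\mathbf b$ is obtained from $\mathbf a$ by rejecting in some rounds $\ge t$, then for $x\ge h_t$,
$$K(\mathbf b,x)=K(\mathbf a,x+q(\mathbf a)-q(\mathbf b))-(s(\mathbf a)-s(\mathbf b)).$$

An *assignment* is a measurable map $v\mapsto\mathbf a(v)$ such that $Q(v)=q(\mathbf a(v))$ is nondecreasing. Null sets of types are ignored. Its value is

$$\Phi(\mathbf a)=\int\!\!\int_0^vK\big(\mathbf a(v),Q(v)-Q(w)\big)\,dw\,dF(v).$$

Let $\Phi_n$ be the same expression with $K$ replaced by $K_n(\mathbf a,x)=K(\mathbf a,x)\,\mathbb I\{x\ge h_n\}$.

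The next proposition is an infinite-horizon form of the break-point reduction of [10]. Its proof combines Myerson's envelope argument [9] with deviations that imitate another type and then quit, as in [11].

**Proposition 1.** *(i) The best responses to any algorithm form an assignment $\mathbf a$, and the expected revenue is at most $\Phi(\mathbf a)$.*

*(ii) If an assignment has $\mathbf a(v)=\mathbf 1$ for all large $v$, then some algorithm makes each $\mathbf a(v)$ a best response, with expected revenue $\Phi(\mathbf a)$. The supremum of $\Phi$ over these assignments is $\mathrm{OPT}$.*

*(iii) If, moreover, every $\mathbf a(v)$ is constant from round $n$ on, then $\mathrm{OPT}_{n+1}\ge\Phi_n(\mathbf a)$.*

Single rejections play a special role. Let $\mathbf a^{[k]}$ be $\mathbf a$ with the answer in round $k$ changed to a rejection. We set $\mathbf a^{[\infty]}=\mathbf a$ and $\beta^\infty=\gamma^\infty=0$.

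**Lemma 1.** *There are $J\ge1$ and $\alpha_1,\dots,\alpha_J>0$, depending only on the discounts, with the following property. If $i\le j\le\infty$ and $\mathbf a$ accepts from round $i$ on, then $K(\mathbf a^{[j]},\beta^i-\beta^j)=\Lambda(\gamma^i,\gamma^j)$, where*

$$\Lambda(z,z')=Az-z'-\sum_{l=1}^J\alpha_l(z'-\gamma^lz)^+ .$$

For a general strategy, let $d(\mathbf a)=h_0-q(\mathbf a)$. Its *level* is the least $k\ge0$ with $\beta^k\le d(\mathbf a)$, and the level of $\mathbf 1$ is $\infty$. For a strategy of level $k$, put $z(\mathbf a)=\gamma^k$ and $r(\mathbf a)=\Gamma-s(\mathbf a)-z(\mathbf a)$. The quantity $r$ measures how far $\mathbf a$ is from $\mathbf 1^{[k]}$.

**Lemma 2.** *A strategy of level $k$ accepts before round $k$ and satisfies $r\ge0$ and $\varphi(d)\le A(z+r/\rho)$. If it also accepts in round $k$, then $r\ge(\rho-1)z$. For a constant $C$ depending only on the discounts, $q(\mathbf a)\ge q(\mathbf b)$ implies*

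$$K\big(\mathbf a,q(\mathbf a)-q(\mathbf b)\big)\le\Lambda\big(z(\mathbf b),z(\mathbf a)\big)+C\big(r(\mathbf a)+r(\mathbf b)\big).$$

## 4 Slow convergence: the case of regular distributions

We place most of the probability on a top interval, and put short intervals $I_0<I_1<\dots$ below it. We want types in $I_k$ to reject in round $k$ only. By Lemma 1, such a rejection earns about $A\gamma^k$ against each higher type and costs about $\gamma^k$ against each lower type.

As with the equal-revenue distribution, we choose the density so that these linear effects cancel. What remains is a sum of nonnegative penalties that vanish on the intended assignment. A seller who speeds up the experiments pays a penalty early, and one who stops them pays it near round $\tau$. The density on $I_1\cup I_2\cup\dots$ is close to a Pareto density with index $A>1$, which leaves room for regularity. This leads to the following theorem (the proof is in App. A.3).

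**Theorem 1.** *There is $c>0$, depending only on the discounts, with the following property. For every nonnegative sequence with $\sum_{\tau\ge1}x_\tau\le1$, there is a regular $D\in\mathcal D$, supported within $[1,2]$ and with density in $[c,1/c]$ on its support, such that for all $\tau\ge1$ every $\tau$-adaptive algorithm earns at most*

$$\mathrm{OPT}-c\,x_\tau^2\,\gamma^\tau .$$

*In particular, $\mathrm{Gap}_\tau\ge c\,x_\tau^2\gamma^\tau$ for all $\tau$.*

## 5 Structure of the optimal algorithm and a matching upper bound

The shape of this example turns out to be general. A late rejection is profitable only if it separates the buyer from a large pool of slightly higher types. For $D\in\mathcal D$ there are finitely many such pools, and one rejection is the cheapest way to separate from a pool (the proof is in App. A.4).

**Theorem 2.** *For every $D\in\mathcal D$, there are an optimal algorithm and a finite set $\mathcal B$ of strategies, each with finitely many rejections, such that almost every type plays an element of $\mathcal B$ with at most one additional rejection.*

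Now run all experiments scheduled for rounds $\ge n$ one round earlier. This multiplies their net profit by $1/\gamma$, up to a small rent effect and an interaction among the types that reject near round $n$. The interaction is quadratic in the probability of those types. By optimality, the net profit cannot be of larger order (the proof is in App. A.5).

**Theorem 3.** *Let $D\in\mathcal D$.*

*(i) We have $\sum_{\tau\ge1}\sqrt{\mathrm{Gap}_\tau/\gamma^\tau}<\infty$.*

*(ii) If $D$ has MHR, then $\mathrm{Gap}_\tau=O(\lambda^\tau)$ for some $\lambda<\gamma$ that depends on $D$ and the discounts.*

Theorems 1 and 3(i) together give a characterization.

**Corollary 1.** *For a nonnegative sequence $(\varepsilon_\tau)$, the following are equivalent:*

- *$\sum_\tau\sqrt{\varepsilon_\tau}<\infty$;*
- *some $D\in\mathcal D$ has $\mathrm{Gap}_\tau=\Omega(\varepsilon_\tau\gamma^\tau)$;*
- *some regular $D\in\mathcal D$ has $\mathrm{Gap}_\tau=\Omega(\varepsilon_\tau\gamma^\tau)$.*

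## 6 Arbitrary distributions

Outside $\mathcal D$ we use a different argument. We freeze one assignment at every possible round and observe that the normalized losses telescope (the proof is in App. A.6 and does not use (1)).

**Theorem 4.** *There is $C$, depending only on the discounts, such that every continuous $D$ with finite mean satisfies $\sum_{\tau\ge1}\mathrm{Gap}_\tau/\gamma^\tau\le C\,\mathbb E[V]$. In particular, $\mathrm{Gap}_\tau=o(\gamma^\tau)$.*

Taking $x_\tau=1$ in Theorem 1 gives the matching worst-case bound.

**Corollary 2.** *For fixed discounts, $\sup_D\mathrm{Gap}_\tau/\mathbb E[V]=\Theta(\gamma^\tau)$.*

Thus, to guarantee error $\epsilon\,\mathbb E[V]$, the $\tau$-step functional of [10] needs dimension $2^\tau-1=\Theta(\epsilon^{-1/\log_2(1/\gamma)})$. The buyer's discount affects only the constant.

## 7 Conclusions

We determined how far the guarantee for $\tau$-step pricing can be improved in the infinite game with geometric discounts. First, its worst-case order is exact, even for regular distributions. Second, within $\mathcal D$, the lower bounds attainable by one distribution are described by square-root summability. Finally, within $\mathcal D$, MHR improves the base of the exponent and regularity does not. We did not optimize the constants. Distributions whose support reaches zero, such as the uniform one on $[0,1]$, are covered by Theorem 4 but not by Theorems 2 and 3.

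## A Missing proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the discounts, except in A.4 and A.5, where they may also depend on $D$.

### A.1 Proof of Proposition 1

(i) The optimal surplus $S(v)$ is convex and has subgradient $Q(v)$. So $Q$ is nondecreasing and $S(v)-S(w)=\int_w^vQ$.

Fix $v$. Write $q_t=q_t(\mathbf a(v))$, and let $P_t=\sum_{u\ge t}\beta^ua_up_u$ along the path of $v$. A type $w\le v$ can copy $v$ before round $t$ and reject afterwards. Therefore $S(w)\ge w(Q(v)-q_t)-(P_0-P_t)$. Since $P_0=vQ(v)-S(v)$, we get

$$P_t\le wq_t+\int_w^v(Q(v)-Q(u))\,du .$$

Take $w=\sup\{u\le v:Q(v)-Q(u)>q_t\}$, or $w=0$ if this set is empty. Then $P_t\le\int_0^v\min\{q_t,Q(v)-Q(u)\}\,du$. The revenue from $v$ is $\sum_tc_tP_t$, which proves (i).

(ii) The function $\Pi(x)=\int_0^\infty(x-Q(w))^+dw$ is finite, continuous and convex on $[0,h_0]$. In round $t$, after a history with accumulated quantity $x$, post the price $(\Pi(x+\beta^t)-\Pi(x))/\beta^t$.

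A strategy $\mathbf b$ then has surplus $vq(\mathbf b)-\Pi(q(\mathbf b))$. As $v$ is a subgradient of $\Pi$ at $Q(v)$, the strategy $\mathbf a(v)$ is optimal. Moreover, $P_t=\Pi(Q(v))-\Pi(Q(v)-q_t)$, so the bound in (i) is attained.

Replacing $\mathbf a(v)$ by $\mathbf 1$ for $v\ge M$ does not affect the contribution of lower types to $\Phi$. Letting $M\to\infty$ proves the claim on the supremum.

(iii) From round $n$ on, post instead $(\Pi(x+h_n)-\Pi(x))/h_n$, where $x$ is the quantity accumulated before round $n$. Some best response is constant from round $n$ on, and all such strategies keep their surplus. So $\mathbf a(v)$ remains optimal.

The values $P_t$ are unchanged for $t\le n$. For $t>n$, we have $P_t=\beta^{t-n}P_n$ and $q_t=\beta^{t-n}q_n$. Thus each $w$ with $Q(v)-Q(w)\ge h_n$ contributes the same as before, and the other contributions are nonnegative. ∎

*Ties.* Multiply the price in round $t$ by $1-\eta m_t$, where $m_t=\min\{\rho^t,M\}$ and $0<\eta M<1$. This adds $\eta W(\mathbf b)$ to the surplus of $\mathbf b$, where $W(\mathbf b)=\sum_tm_t\beta^tb_tp_t$. If $\mathbf a$ was a best response, every new best response $\mathbf b$ has $W(\mathbf b)\ge W(\mathbf a)$, and so yields revenue at least $(1-\eta M)W(\mathbf a)$. Letting $\eta\to0$ and then $M\to\infty$ recovers the original revenue under any tie-breaking rule.

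For an $(n+1)$-step algorithm, use $m_t=\rho^t$ for $t<n$ and $m_t=\Gamma\gamma^n/h_n$ for $t\ge n$. All but finitely many types give constant answers from round $n$ on, and for such strategies $W$ equals the revenue.

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For finite $j$ and $x\ge0$,

$$K(\mathbf a,x+\beta^j)-\gamma^j=\sum_{t\le j}c_t\min\{q_t(\mathbf a^{[j]}),x\}+\sum_{t>j}c_t\min\{h_t,x+\beta^j\}\ge K(\mathbf a^{[j]},x),$$

with equality if $x\ge h_{j+1}$. Also, $K(\mathbf a^{[j]},x)\le\varphi(x)$, with equality if $x\le h_{j+1}$. Hence

$$K(\mathbf a^{[j]},x)=\min\{\varphi(x),\,K(\mathbf a,x+\beta^j)-\gamma^j\}.\tag{2}$$

At $x=\beta^i-\beta^j$, this equals $\gamma^i\chi(\gamma^{j-i})$, where

$$\chi(\zeta)=\min\{\varphi(1-\zeta^p),A-\zeta\},\qquad p=\ln\beta/\ln\gamma>1.$$

The function $\varphi(1-\zeta^p)$ is strictly concave on $[0,1]$, is at least $A(1-\zeta^p)$, and vanishes at $\zeta=1$. So, for some $\zeta_0\in(0,1)$, the concave function $\chi$ equals $A-\zeta$ on $[0,\zeta_0]$ and is strictly concave on $[\zeta_0,1]$.

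Let $J$ be the least integer with $\gamma^J\le\zeta_0$. Interpolate $\chi$ linearly between the points $\gamma^l$, and let $\alpha_l$ be the drop in slope at $\gamma^l$. Then $\alpha_l>0$ exactly for $1\le l\le J$, and the interpolant is $\Lambda(1,\zeta)$. This proves the claim for finite $j$. The case $j=\infty$ follows from (K3) and (K4). ∎

*Proof of Lemma 2.* Let $\mathbf a$ have finite level $k$. A rejection before round $k$ would give $d\ge\beta^{k-1}$, so there is none. By (K3),

$$\varphi(d)\le A\rho^kd=A\sum_{t:a_t=0}\rho^{k-t}\gamma^t.$$

If $a_k=0$, then $r=\sum_{t>k:a_t=0}\gamma^t$ and $\rho^kd\le z+r/\rho$. Subadditivity gives $\varphi(d-\beta^k)\le Ar$, and monotonicity gives $K(\mathbf a,\cdot)\le K(\mathbf 1^{[k]},\cdot)$.

If $a_k=1$, then $z\le\rho^kd\le(z+r)/\rho$. Hence $r\ge(\rho-1)z$ and $\varphi(d)\le A(z+r/\rho)\le Cr$. By (2), we have $K(\mathbf a,\cdot)\le\varphi\le K(\mathbf 1^{[k]},\cdot)+z$.

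In both cases, and trivially for $k=\infty$,

$$\varphi(d-\beta^k)\le Cr,\qquad K(\mathbf a,\cdot)\le K(\mathbf 1^{[k]},\cdot)+Cr.$$

Now let $\mathbf b$ and $\mathbf a$ have levels $i\le j$. Then $q(\mathbf a)-q(\mathbf b)\le(\beta^i-\beta^j)+(d(\mathbf b)-\beta^i)$. The last claim follows from (K2) and Lemma 1. ∎

### A.3 Proof of Theorem 1

**Step 1: the distribution.** We may assume $\sum x_\tau=1$. Put $B=\sum_l\alpha_l$ and $\nu=\gamma^{1/4}$. Choose $g\in(1,1/\nu]$ such that $\xi:=B(1-g^{-J})\le(A-1)/4$. Put $L=Bg^J/\min_l\alpha_l$. Let $\eta\in(0,1/2]$ be sufficiently small in terms of the discounts. Define

$$\delta_i=\kappa\sum_\tau x_\tau g^{-|i-\tau|}\quad(i\ge1),\qquad\delta_0=L\delta_1,$$

where $\kappa$ is chosen so that $\sum_{i\ge0}\delta_i=\eta$. Then $\kappa\ge c$, so $\delta_\tau\ge cx_\tau$. Also, $\delta_{i+1}/\delta_i\in[1/g,g]$ for $i\ge1$.

Let $X:[0,\infty)\to I:=[1,1+\eta)$ be continuous, with $X(0)=1$ and slope $\delta_i$ on $[i,i+1]$. Let $U=X^{-1}$, $I_i=[X(i),X(i+1))$ and $I_\infty=[1+\eta,1+2\eta]$.

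We define an unnormalized density $f$, with tail $G(x)=\int_x^\infty f$. Set $f=1/\eta$ on $I_\infty$ and $f=A(1+1/\rho)/2$ on $I_0$. On $I\setminus I_0$, require $f=N/E$, where, for $x\in I$ and $u=U(x)$,

$$N(x)=AG(x)+\sum_l\gamma^l\alpha_l\big[G(x)-G(X(u+l))\big],$$

$$E(x)=x+\sum_l\alpha_l\big[x-X((u-l)^+)\big].$$

The map $f\mapsto N/E$ preserves the bounded nonnegative functions on $I\setminus I_0$. It is a contraction in the supremum norm, with constant at most $(A+B)\eta$. Its fixed point is continuous, is differentiable inside each $I_i$, and equals $A+O(\eta)$. On $I$, we have $N=A+O(\eta)$, $E=1+O(\eta)$ and $G=1+O(\eta)$.

Let $D$ have density $f/G(1)$. The required density bounds hold. The normalization affects only constants, so we omit it below.

**Step 2: regularity.** Consider the interior of $I_i$ with $1\le i<\infty$. With $\delta_j=0$ for $j<0$, we have

$$E'=1+\sum_l\alpha_l(1-\delta_{i-l}/\delta_i).$$

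If $i\le J$, then $\alpha_i\delta_0/\delta_i\ge B$, so $E'\le1$. If $i>J$, then $E'\le1+\xi$. Next,

$$N'=-Af(x)-\sum_l\gamma^l\alpha_l\Big[f(x)-f(X(u+l))\frac{\delta_{i+l}}{\delta_i}\Big]\ge-A^2-A\xi-O(\eta).$$

The derivative of $x-G/f$ has the sign of

$$\frac{N'}N-\frac{E'}E+\frac{2f}G\ \ge\ A-1-2\xi-O(\eta)>0 .$$

On $I_0$ and $I_\infty$ this derivative equals $2$. The two jumps of $f$, at $X(1)$ and $1+\eta$, are upward. Hence $D$ is regular.

**Step 3: penalties.** Let $\mathbf a^*$ assign $\mathbf 0$ to $[0,1)$, $\mathbf 1^{[i]}$ to $I_i$, and $\mathbf 1$ to $[1+\eta,\infty)$. For any assignment $\mathbf a$, write $z_x=z(\mathbf a(x))$ and $r_x=r(\mathbf a(x))$. By (K1), (K2) and Lemma 2, the integrand of $\Phi(\mathbf a)$ at a pair $w<v$ is at most:

- $\Gamma-z_v-r_v$, if $w<1$;
- $A(z_w+r_w/\rho)$, if $w\ge1$ and $v\in I_\infty$;
- $Az_w-z_v-\sum_{l>U(v)-U(w)}\alpha_l(z_v-\gamma^lz_w)-\alpha_1\sigma(w,v)+C(r_w+r_v)$, if $w,v\in I$.

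Here

$$\sigma(w,v)=\begin{cases}(\gamma z_w-z_v)^+,&U(v)-U(w)<1,\\(z_v-\gamma z_w)^+,&U(v)-U(w)\ge1.\end{cases}$$

In the third bound, the term $l=1$ of $\Lambda$ is rewritten exactly. For the other terms we used $y^+\ge y$ or $y^+\ge0$.

For $\mathbf a^*$, all three bounds are equalities, with $r=\sigma=0$. Indeed, the level difference $\lfloor U(v)\rfloor-\lfloor U(w)\rfloor$ is at most $l$ if $l>U(v)-U(w)$, and is at least $l$ otherwise.

Integrate the bounds against $f(v)\,dw\,dv$ and collect the coefficients.

- For $x\in I$, the coefficient of $z_x\,dx$ is $N(x)-f(x)E(x)$. It vanishes outside $I_0$. On $I_0$ it equals $A(1-1/\rho)/2+O(\eta)\ge c$.
- For $x\in I$, the coefficient of $r_x\,dx$ is $-f(x)+A/\rho+O(\eta)\le-c$.
- For $x\in I_\infty$, both coefficients are at most $A-1/\eta<0$.

Consequently,

$$\Phi(\mathbf a^*)-\Phi(\mathbf a)\ge c\Big[\int_{I_0}(1-z_x)\,dx+\int_Ir_x\,dx+\iint_{w<v,\ w,v\in I}\sigma\,dw\,dv\Big].\tag{3}$$

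**Step 4: a $\tau$-adaptive algorithm pays a penalty.** Let $\mathbf a$ be its assignment. By Proposition 1, it suffices to bound the right side of (3) from below by $c\gamma^\tau\delta_\tau^2$.

Levels are nondecreasing in the type. Let $u_k\in[0,\infty]$ be the infimum of those $u$ for which $\mathbf a(X(u))$ has level at least $k$. Thus $u_0=0$. For $0\le k\le\tau$, put $\epsilon_k=(1-\nu)\nu^{\tau-k}/4$. These numbers sum to at most $1/4$.

*Case 1: some $k\le\tau$ has $|u_{k+1}-u_k-1|>\epsilon_k$.* Take the least such $k$, so that $|u_k-k|\le1/4$. On $[(k-1)^+,k+2]$, the slope of $X$ is at least $\nu^{\tau-k+1}\delta_\tau$. There are three possibilities.

- Suppose $u_{k+1}-u_k>1+\epsilon_k$. Take $U(w)\in(u_k,u_k+\epsilon_k/2)$ and $U(v)\in(u_k+1+\epsilon_k/2,\,u_k+1+\epsilon_k)$. Both types have level $k$, so $\sigma=(1-\gamma)\gamma^k$.
- Suppose $u_{k+1}-u_k<1-\epsilon_k$ and $k\ge1$. Take $U(w)\in(u_k-\epsilon_k/2,u_k)$ and $U(v)\in(u_{k+1},u_{k+1}+\epsilon_k/2)$. Then $U(v)-U(w)<1$, $z_w\ge\gamma^{k-1}$ and $z_v\le\gamma^{k+1}$. So $\sigma\ge(1-\gamma)\gamma^k$.
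- Suppose $k=0$ and $u_1<1-\epsilon_0$. Then the first integral in (3) is at least $(1-\gamma)\delta_0\epsilon_0$.

In each of them, the right side of (3) is at least $c\gamma^k(\epsilon_k\nu^{\tau-k}\delta_\tau)^2\ge c\gamma^\tau\delta_\tau^2$.

*Case 2: there is no such $k$.* Then levels $\tau-1$ and $\tau$ each occupy an interval of length at least $c\delta_\tau$ in $I$. If all types of level $\tau$ accept in round $\tau$, they all have $r\ge(\rho-1)\gamma^\tau$.

Otherwise, some type $v$ of level $\tau$ rejects in round $\tau$. This answer does not affect later prices, so the price he faces is at least $v$. Every type $w$ of level $\tau-1$ is smaller than $v$. Like $v$, he accepts in the first $\tau-1$ rounds, so he faces the same price in round $\tau$ and rejects it. If he also rejects in round $\tau-1$, then $r_w\ge\gamma^\tau$. If not, then $r_w\ge(\rho-1)\gamma^{\tau-1}$ by Lemma 2.

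Either way, $\int_Ir_x\,dx\ge c\gamma^\tau\delta_\tau\ge c\gamma^\tau\delta_\tau^2$. ∎

### A.4 Proof of Theorem 2

Rescale so that $\underline v=1$. Types below $1$ will be assigned $\mathbf 0$, and types above $\bar v$ will be assigned $\mathbf 1$.

**Step 1: existence.** For a nondecreasing $Q:[1,\bar v]\to[0,h_0]$, define

$$R_Q(\mathbf b)=s(\mathbf b)+\int_1^{\bar v}K(\mathbf b,q(\mathbf b)-Q(w))\,dw,$$

$$\bar R_Q(x)=\max_{q(\mathbf b)\le x}R_Q(\mathbf b),\qquad\Psi(Q)=\int\bar R_Q(Q(v))\,dF(v).$$

Every assignment satisfies $\Phi(\mathbf a)\le\Psi(q\circ\mathbf a)$. Conversely, given $Q$, assign to $v$ the lexicographically first maximizer of least quantity in $\bar R_Q(Q(v))$. These quantities are nondecreasing and at most $Q$. Lowering $Q$ only raises $R_Q$, so this assignment has $\Phi\ge\Psi(Q)$. Hence $\sup\Psi=\mathrm{OPT}$.

By Helly's selection theorem, a maximizing sequence has a subsequence $Q_m\to Q$ that converges pointwise. By (K2), $R_{Q_m}\to R_Q$ uniformly. By compactness of the strategy space, $\bar R_Q$ is upper semicontinuous. Fatou's lemma now shows that $Q$ maximizes $\Psi$.

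So an optimal assignment $\mathbf a(\cdot)$ exists, and Proposition 1(ii) implements it. From now on, $Q$ is its quantity function, and we drop the subscript $Q$. Since $\Phi(\mathbf a)=\Psi(Q)$, we have $R(\mathbf a(v))=\bar R(Q(v))$ almost everywhere.

**Step 2: a condition for each rejection.** Call $v\in(1,\bar v)$ *good* if this equality holds and both $Q$ and $\bar R\circ Q$ are continuous at $v$. Almost every type is good.

Let a good $v$ reject in round $t$, and put $x=Q(v)+\beta^t$. Removing this rejection shows that $\bar R(x)\ge\bar R(Q(v))+\gamma^t$. Let $v'=\sup\{u\le\bar v:Q(u)\le x\}$, so that $v'>v$. Define $Q_\epsilon(u)$ as $Q(u+\epsilon)$ on $[v,v'-\epsilon)$, as $x$ on $[v'-\epsilon,v']$, and as $Q(u)$ elsewhere.

Under Lebesgue measure, this change only replaces the values of $Q$ on $[v,v+\epsilon]$ by $x$. By (K2),

$$R_{Q_\epsilon}(\mathbf b)\ge R(\mathbf b)-\epsilon\,\omega(q(\mathbf b)),\qquad\omega(y)=\varphi(y-Q(v))-\varphi(y-x).$$

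To bound $\Psi(Q_\epsilon)$ from below, use on the three sets above the strategy $\mathbf a(u+\epsilon)$, a maximizer for $\bar R(x)$, and $\mathbf a(u)$, respectively. Since $\omega$ is bounded and continuous,

$$0\ge\Psi(Q_\epsilon)-\Psi(Q)\ge\int[\bar R(Q_\epsilon)-\bar R(Q)]\,dF-\epsilon\int\omega(Q)\,dF-o(\epsilon).$$

The first integrand is nonnegative almost everywhere. Its integral is therefore at least $f_{\min}[\epsilon\bar R(x)-\int_v^{v+\epsilon}\bar R(Q(u))\,du]$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives, for $\mathbf b=\mathbf a(v)$,

$$f_{\min}\le\int\gamma^{-t}\big[\varphi(Q(u)-q(\mathbf b))-\varphi(Q(u)-q(\mathbf b)-\beta^t)\big]\,dF(u).\tag{4}$$

Let $\mathcal C$ be the closure of the set of strategies of good types. By continuity, (4) holds for every $\mathbf b\in\mathcal C$ and every $t$ with $b_t=0$.

**Step 3: late rejections are close together.** Write $y=Q(u)-q(\mathbf b)$. The integrand of (4) vanishes if $y\le0$, and it never exceeds $A$. If $y\ge\beta^m$ and $m\le t$, concavity bounds it by $\rho^{-t}\varphi(y)/y\le A\rho^{m-t}$. Fix an integer $L\ge1$ with $A\rho^{-L}<f_{\min}/2$.

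Take $\mathbf a\in\mathcal C$ and put $x^*=q(\mathbf a)$. Choose $m$ such that $\mathbb P[0<|Q(V)-x^*|<\beta^m]\le f_{\min}/(2A)$. Whenever $x^*-\beta^m<q(\mathbf b)\le x^*$, the types with $Q=x^*$ or $Q\ge x^*+\beta^m$ must then contribute at least $f_{\min}/2$ to (4).

For $\mathbf b=\mathbf a$ and $t\ge m$, they contribute at most $A\rho^{m-t}$. So $\mathbf a$ accepts from round $m+L$ on.

Now let $\mathbf b\in\mathcal C\setminus\{\mathbf a\}$ share a sufficiently long prefix with $\mathbf a$. Then $\mathbf b$ is $\mathbf a$ with extra rejections, the first of them in some round $t_1$. The same types have $y\ge\beta^{t_1}$, so every extra rejection occurs before round $t_1+L$. We call such a $\mathbf b$ a *burst* of $\mathbf a$.

By compactness, $\mathcal C$ consists of a finite set $\mathcal B_0$ and of bursts of its elements. Only finitely many bursts start before any given round.

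**Step 4: late bursts have one rejection.** Fix $x^*\in q(\mathcal B_0)$. For large $m$, we have $\beta^m<x^*$, and every $\mathbf b\in\mathcal C$ with $0<|q(\mathbf b)-x^*|\le\beta^m$ is a burst of some $\mathbf a\in\mathcal B_0$ with $q(\mathbf a)=x^*$. Let $\mathcal N$ be the set of types that use these strategies. Its probability tends to zero as $m\to\infty$.

Take $n$ much larger than $m$. Consider a type in $\mathcal N$ that uses a burst $\mathbf b$ of $\mathbf a$ with $d:=x^*-q(\mathbf b)\le\beta^n$. Let $\beta^k\le d<\beta^{k-1}$, and define $\pi\in[0,1)$ by

$$\varphi(d)=A\big(\pi\gamma^{k-1}+(1-\pi)\gamma^k\big).$$

Draw one uniform number in $(0,1)$, common to all types. Reassign the type to $\mathbf b'=\mathbf a^{[k-1]}$ if this number is below $\pi$, and to $\mathbf b'=\mathbf a^{[k]}$ otherwise. This preserves monotonicity and does not change bursts with one rejection.

Put $Z=\gamma^k$ for the reassigned types whose burst has several rejections, and $Z=0$ for all other types. For a type with $Z>0$, apply Lemma 2 to the strategy that has only the extra rejections. It has $r\ge\min\{\rho-1,\gamma^L\}Z$, and therefore

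$$\mathbb E\,s(\mathbf b')-s(\mathbf b)=z+r-\varphi(d)/A\ge(1-1/\rho)r\ge cZ.$$

The affected pairs $w<v$ are of four kinds.

- If $w$ lies below $\mathcal N$, the integrand gains at least $cZ_v$ in expectation, by (K4). This includes all $w\in[0,1)$.
- If $w,v\in\mathcal N$, it changes by at most $C(Z_w+Z_v)$, by (K2).
- If $Q(v)=x^*$, it equals $\varphi(x^*-Q(w))$ for large $n$, by (K4), since $\mathcal C$ has finitely many strategies of quantity $x^*$. Its expectation is unchanged.
- If $Q(v)>x^*$, then $Q(v)>x^*+\beta^m$. The integrand changes by at most $C\rho^{m-n}Z_w$, by (K3).

Using $dw\le dF(w)/f_{\min}$, we find that the expected change of $\Phi$ is at least

$$\big(c-C\,\mathbb P[\mathcal N]-C\rho^{m-n}\big)\int Z\,dF,$$

where $c$ and $C$ do not depend on $m$ or $n$. The first factor is positive for large $m$ and much larger $n$. By optimality, $Z=0$ almost everywhere.

We obtain $\mathcal B$ by adding to $\mathcal B_0$ the finitely many bursts that were not covered by this argument. ∎

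### A.5 Proof of Theorem 3

We keep the notation of A.4 and fix a large $n_0$. For $x^*\in q(\mathcal B_0)$, call the types in $[1,\bar v]$ with $Q\in[x^*-\beta^{n_0},x^*]$ a *ladder*. These quantity intervals are disjoint and exclude zero.

Each type in a ladder plays some $\mathbf a^{[k]}$, where $q(\mathbf a)=x^*$, the strategy $\mathbf a$ accepts from round $n_0$ on, and $n_0\le k\le\infty$. In this subsection we call $k$ the level of the type and put $z=\gamma^k$.

The other types use finitely many strategies. Hence each ladder's quantity interval is at distance at least some $\Delta>0$ from the quantities of all types in $[0,\bar v]$ outside that ladder.

Let $n$ be large, and suppose that we change some levels within the range $[n-1,\infty]$. For a pair $w<v$, the integrand of $\Phi$ behaves as follows.

- **(a)** If both types are in the same ladder, it equals $\Lambda(z_w,z_v)$, by Lemma 1.
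- **(b)** Otherwise, changing the level of $v$ changes it by minus the change in $z_v$, by (K4). Changing the level of $w$ from $k$ to $k'$ changes it by $O(|\beta^k-\beta^{k'}|)$, by (K3).

**Part (i).** Select any set of ladders. Let $\mu_n$ be the probability of their types with levels in $[n-J,n+J]$. Then $\sum_n\mu_n\le2J+1$.

Call their types with finite level $k\ge n$ *late*. Let $\mathbf a_0$ move every late type to level $\infty$, and let $\mathbf a_+$ move it to level $k-1$. Both are assignments. Consider

$$\Phi(\mathbf a)-\gamma\Phi(\mathbf a_+)-(1-\gamma)\Phi(\mathbf a_0)$$

pair by pair. This combination annihilates every affine function of $(z_w,z_v)$. So the pairs in (b) contribute $O(\beta^n)$.

For a pair in (a) with levels $i\le j$, the contribution vanishes in three cases: when neither type is late; when $i\ge n$, because $\Lambda$ is homogeneous; and when $j-i>J$, because $\Lambda$ is then linear at all three points. In the remaining pairs both levels lie in $[n-J,n+J]$, and the integrands are $O(\gamma^n)$. These pairs have measure at most $\mu_n^2/f_{\min}$.

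Since $\Phi(\mathbf a_+)\le\Phi(\mathbf a)=\mathrm{OPT}$, we conclude that

$$\mathrm{OPT}-\Phi(\mathbf a_0)\le C\gamma^n(\mu_n^2+\rho^{-n}).\tag{5}$$

Now select all ladders. For large $n$, the strategies of $\mathbf a_0$ are constant from round $n$ on, and its distinct quantities on $[0,\bar v]$ differ by at least $(1-\beta)\beta^{n-1}$. This exceeds $h_{n+n_1}$ for a constant $n_1$. Hence $\Phi_{n+n_1}(\mathbf a_0)=\Phi(\mathbf a_0)$, and Proposition 1(iii) gives

$$\mathrm{Gap}_{n+n_1+1}\le C\gamma^n(\mu_n^2+\rho^{-n}).\tag{6}$$

As $\sum_n(\mu_n+\rho^{-n/2})<\infty$, part (i) follows.

**Part (ii).** By (6), it suffices to show that $\mu_n$ decays exponentially for each single ladder. Let $\hat v$ be the right end of the ladder. Its late types fill an interval $(v^*-\ell_n,v^*)$, where $\ell_n\to0$. We may assume that $\ell_n>0$ for all $n$.

Give the types in this interval any nondecreasing levels $\ge n$. By (a) and (b), the resulting value minus $\Phi(\mathbf a_0)$ equals

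$$\int_{v^*-\ell_n}^{v^*}z_x\big(\psi(x)+O(\rho^{-n})\big)\,dx-H,\qquad\psi(x)=A(F(\hat v)-F(x))-xf(x).\tag{7}$$

Here $H\ge0$ is the integral of $\sum_l\alpha_l(z_v-\gamma^lz_w)^+$ over the pairs in the ladder whose upper type lies in this interval.

Write $\psi(x)=f(x)(M(x)-x)$, where

$$M(x)=A\,\frac{1-F(x)}{f(x)}\Big(1-\frac{1-F(\hat v)}{1-F(x)}\Big).$$

Under MHR, $M$ is nonincreasing on $[1,\hat v)$. Suppose that $M(v^*-)<v^*$. Then $\psi\le-c$ just below $v^*$, so for large $n$ the optimal levels make (7) negative, a contradiction. Hence $M\ge v^*$ on $[1,v^*)$. On this interval we obtain $\psi(x)\ge f_{\min}(v^*-x)$ and $f\le A$.

For $\epsilon\le1/2$, give level $n$ to the lowest subinterval of length $\epsilon\ell_n$, and level $\infty$ to the other late types. Only lower types with levels in $[n-J,n]$ then contribute to $H$. So (7) is at least

$$\epsilon\ell_n\gamma^n\big[f_{\min}\ell_n/2-C(\rho^{-n}+\epsilon\ell_n+\mu_n)\big].$$

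It is also at most the right side of (5). Fixing a small $\epsilon$ yields $\ell_n\le C(\mu_n+\rho^{-n/2})$.

Finally, $\mu_n\le A(\ell_{n-J}-\ell_{n+J+1})$ and $\ell_{n+J+1}\le\ell_n$. Therefore

$$\ell_{n+J+1}\le\frac{C}{1+C}\,\ell_{n-J}+C\rho^{-n/2}.$$

So $\ell_n$, and with it $\mu_n$, decays exponentially. ∎

### A.6 Proof of Theorem 4

Fix an assignment with $\mathbf a(v)=\mathbf 1$ for all $v\ge M$. For a strategy $\mathbf a$, let $\mathbf a^{(n)}$ be the strategy that follows $\mathbf a$ through round $n$ and repeats $a_n$ afterwards. The map $v\mapsto\mathbf a^{(n)}(v)$ may violate monotonicity, so we first repair it.

Rank the finitely many strategies that are constant from round $n$ on by

$$\mathrm{score}(\mathbf b)=\int_0^\infty K_n\big(\mathbf b,q(\mathbf b)-Q(w)-h_n\big)\,dw,$$

breaking ties in a fixed order. For $v<M$, let $\mathbf b(v)$ be the best of them with $|q(\mathbf b)-Q(v)|\le h_n$. The strategy $\mathbf a^{(n)}(v)$ is always a candidate. For $v\ge M$, put $\mathbf b(v)=\mathbf 1$.

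This is an assignment. Indeed, if $v<v'<M$ and $q(\mathbf b(v))>q(\mathbf b(v'))$, then both strategies are candidates for both types, which is impossible.

Since $q(\mathbf b(w))\le Q(w)+h_n$ for all $w$, the contribution of $v$ to $\Phi_n(\mathbf b)$ is at least

$$\mathrm{score}(\mathbf b(v))\ge\mathrm{score}(\mathbf a^{(n)}(v))\ge\int_0^vK_n\big(\mathbf a^{(n)}(v),Q(v)-Q(w)-2h_n\big)\,dw .$$

Put $Y_n(\mathbf a,x)=K(\mathbf a,x)-K_n(\mathbf a^{(n)},x-2h_n)$. By Proposition 1(iii),

$$\Phi(\mathbf a)-\mathrm{OPT}_{n+1}\le\int\!\!\int_0^vY_n\big(\mathbf a(v),Q(v)-Q(w)\big)\,dw\,dF(v).\tag{8}$$

We claim that $\sum_{n=0}^N\gamma^{-n}Y_n(\mathbf a,x)\le C$ for every strategy $\mathbf a$, every $x\ge0$ and every $N$. This is trivial for $x=0$. Otherwise, let $m\ge0$ be the least integer with $3h_m\le x$.

For $n<m$, we have $Y_n\le\varphi(3h_{m-1})\le3\Gamma\gamma^{m-1}$. These terms contribute at most $3\Gamma^2$.

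For $n\ge m$, we have $x-2h_n\ge h_m$. So $K_n=K$ at this argument, and only the terms $t<m$ of the formula in (K1) can be nonzero. Therefore

$$Y_n\le s(\mathbf a)-s(\mathbf a^{(n)})+3h_n\rho^m=\gamma^n\Big[\sum_{j\ge1}\gamma^j(a_{n+j}-a_n)+3h_0\rho^{m-n}\Big].$$

The sum $\sum_{n=m}^N(a_{n+j}-a_n)$ telescopes to at most $j$. So these terms contribute at most $\Gamma^2+3h_0/(1-1/\rho)$, which proves the claim.

Summing (8) gives $\sum_{n=0}^N\gamma^{-n}(\Phi(\mathbf a)-\mathrm{OPT}_{n+1})\le C\,\mathbb E[V]$. It remains to take the supremum over assignments and then let $N\to\infty$. ∎
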